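# The Size of Smallest Definite Finite Tell-Tales Is Uncomputable for Nonerasing Pattern Languages over Two or More Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukouchi showed that a pair of definite finite tell-tales, that is, a finite set of labelled examples singling out one language, can be computed for every nonerasing pattern language. His pair is exponentially large. In this paper, we ask whether a procedure can find a small pair whenever there is one. Over every finite alphabet with at least two letters, the answer is negative. No algorithm distinguishes, for all large $n$, the patterns of length $n$ for which $n^3$ examples suffice from those for which $2^n/n^2$ examples are necessary. This holds even if the number of variables is bounded by a suitable constant. Hence the teaching dimension of a pattern language is not computable from the pattern. Since $2^{n+1}+n$ sufficient examples can always be computed, the best approximation ratio attainable by any algorithm is $2^n$ up to a polynomial factor.

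## 1. Introduction

A learner that may answer only once has to wait until its data exclude every rival of the target. Mukouchi[12] called such data a pair of definite finite tell-tales. He proved that an indexed family is definitely inferable from complete data exactly when these pairs are uniformly computable. His example is Angluin's[1] class of pattern languages: for a pattern of length $n$, it is enough to label all strings of length at most $n$.

For some patterns this is very wasteful, because one longer string can exclude exponentially many rivals. One would therefore like to strengthen the result so that the computed pair is smallest, or nearly so. The class looks favorable for this purpose. Membership and equivalence are decidable, one positive example leaves only finitely many rivals, and it is decidable whether given data form a pair.

The size of a smallest pair is the teaching dimension of the target, in the sense of Shinohara&Miyano[13] and Goldman&Kearns[10]. For explicitly listed finite classes, computing it is NP-hard[10, 13]. Gierasimczuk&de Jongh[9] proved the corresponding result for definite finite tell-tales. Beros, Gao&Zilles[3] and Caro[5] obtained undecidability results on teaching in which the class is part of the input. For pattern languages, Gao et al.[8] studied the supremum of the teaching dimension over several classes. Bayeh, Gao&Zilles[2] studied whether a finite pair exists at all when variables may be erased. To our knowledge, neither the computability nor the approximability of the teaching dimension of a given nonerasing pattern has been settled.

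We prove the following for nonerasing patterns over any fixed finite alphabet with at least two letters. Here $n$ is the length of the pattern.

- A pair of size at most $2^{n+1}+n$ is uniformly computable.
- Every procedure that computes pairs outputs at least $2^n/n^2$ examples for infinitely many patterns that have a pair of size at most $n^3$.
- The size of a smallest pair cannot be estimated either: no algorithm separates size at most $n^3$ from size at least $2^n/n^2$ for all large $n$.
- For every recursive $f$, there are infinitely many patterns that have a pair of size at most $n^3$ but need $2^n/n^2$ examples if only strings of length at most $f(n)$ may be used.

We borrow one technique from the undecidability proofs for pattern inclusion by Jiang et al.[11], Freydenberger&Reidenbach[7] and Bremer&Freydenberger[4]. It uses selector variables to express that a string fails one of several tests for being a computation. Our selectors are modelled on those of [4], where Collatz iterations are also encoded. These proofs use two patterns, one supplying the string and the other testing it. We need a single pattern that does both, and we also have to count the examples needed against all of its rivals.

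Section 2 fixes the notation, and Section 3 gives the computable upper bound. In Section 4, we construct patterns for which it is undecidable whether certain extra zeros can be absorbed. In Section 5, we turn absorption into an exponential gap in the number of examples.

## 2. Preliminaries

Let $\Sigma$ be a finite alphabet of constants containing $0$ and $1$. A *pattern* is a nonempty string of constants and variables. A *substitution* is a homomorphism that fixes the constants and maps each variable into $\Sigma^+$. The language $L(\pi)$ consists of the images of $\pi$ under all substitutions. A *factor* of a string is a contiguous part of it, while a *subsequence* need not be contiguous. A *run* is a maximal factor consisting of zeros.

**Definition 2.1.** (Mukouchi[12]) *Let $T,F\subseteq\Sigma^+$ be finite. A pattern $\tau$ is consistent with $\langle T,F\rangle$ iff $T\subseteq L(\tau)$ and $F\cap L(\tau)=\emptyset$. We call $\langle T,F\rangle$ a pair of definite finite tell-tales of $L(\pi)$, or briefly a pair for $\pi$, iff $\pi$ is consistent with it and every consistent pattern generates $L(\pi)$.*

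**Definition 2.2.** *The size of $\langle T,F\rangle$ is $|T|+|F|$. We write $\mathrm{td}(\pi)$ for the least size of a pair for $\pi$.*

The rivals in these definitions always range over all patterns, even when we restrict the number of variables of the target.

Angluin[1] showed that two patterns generate the same language iff they agree up to renaming of variables. We identify such patterns.

**Lemma 2.1.** *Given $\langle T,F\rangle$, we can decide whether it is a pair for some pattern and, if so, find that pattern.*

*Proof:* If $T$ is empty, all sufficiently long patterns are consistent, so the answer is no. Otherwise no consistent pattern is longer than a member of $T$. We test these finitely many patterns and see whether exactly one is consistent. ∎

## 3. Tell-tales that can be computed

Our starting point is the following result.

**Theorem 3.1.** (Mukouchi[12], Example 4.1) *The strings of length at most $|\pi|$, labelled according to $L(\pi)$, form a pair for $\pi$.*

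We refine it by isolating the rivals that matter.

**Definition 3.1.** *Let $I$ be a nonempty set of positions of $\pi$ that all carry the same symbol $s$. If $s$ is a variable, assume that $s$ also occurs outside $I$. The split $\pi_I$ is obtained by writing one new variable $v$ at all positions in $I$.*

Let $w_0$ be the string obtained from $\pi$ by substituting $0$ for every variable. For a variable $y$ of $\pi$, let $w_y$ be obtained by substituting $1$ for $y$ and $0$ for the others. Let $T(\pi)$ consist of $w_0$ and all the $w_y$, and let $F(\pi)$ consist of the nonempty proper subsequences of $w_0$. The use of shortest strings in the next proof goes back to Angluin[1].

**Lemma 3.2.** *Let $G$ be a finite subset of $\Sigma^+-L(\pi)$ that meets $L(\pi_I)$ for every split $\pi_I$. Then $\langle T(\pi),F(\pi)\cup G\rangle$ is a pair for $\pi$.*

*Proof:* The members of $F(\pi)$ are shorter than $\pi$, so $\pi$ is consistent. Let $\tau$ be any consistent pattern, and take a substitution that maps $\tau$ to $w_0$. Cutting the image of each variable down to its first letter gives a subsequence of $w_0$ of length $|\tau|$ in $L(\tau)$. It is not in $F(\pi)$, so $|\tau|=|\pi|$. Thus every member of $T(\pi)$ arises from $\tau$ by substituting single letters.

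If $\tau$ has a constant at some position, all members of $T(\pi)$ have that letter there, and hence so does $\pi$. If $\tau$ has the same variable at two positions, each member of $T(\pi)$ has equal letters there, and hence $\pi$ has equal symbols there. Therefore $\pi=\varphi(\tau)$, where $\varphi$ fixes the constants and maps each variable to one symbol.

Suppose that $\varphi$ is not a renaming. Then some variable of $\tau$ is mapped to a constant or has the same image as another variable. Let $I$ be the set of its positions. Then $\pi_I$ is a split and $L(\pi_I)\subseteq L(\tau)$. So $L(\tau)$ meets $G$, a contradiction. ∎

**Theorem 3.3.** *From a pattern $\pi$ of length $n$, we can compute a pair for $\pi$ of size at most $2^{n+1}+n$.*

*Proof:* We use the following procedure:

```
procedure Pair(π);
begin
    G := ∅;
    for each split π_I of π do begin
        if the positions in I carry the constant 1 then c := 0 else c := 1;
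        substitute c for v and 0 for the other variables of π_I;
        add the resulting string to G
    end;
    output ⟨T(π), F(π) ∪ G⟩ and stop
end.
```

Each string added to $G$ has length $n$. It either disagrees with a constant of $\pi$ or has different letters at two occurrences of a variable of $\pi$. So it is not in $L(\pi)$, and Lemma 3.2 applies. Finally, $|T(\pi)|\le n+1$, $|F(\pi)|<2^n$ and $|G|<2^n$. ∎

**Example 3.1.** *Let $\pi=0^n$. If only strings of length at most $n$ are used, each of the $2^n-1$ splits needs its own negative example. However, substituting $00$ for $v$ shows that $G=\{0^{n+1},\dots,0^{2n}\}$ excludes all of them. Hence $\mathrm{td}(0^n)\le 2n$.*

This saving is possible because lengthening the run of zeros leads out of the language. We now make that property undecidable.

## 4. Patterns that absorb zeros

We use the following form of the halting problem.

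**Theorem 4.1.** (Conway[6]) *For every partial recursive function $f$ there is a map $g$ from the positive integers to themselves, with $g(n)/n$ periodic, that has the following property. The value $f(e)$ is defined iff some iterate $g^k(2^e)$ with $k\ge1$ is a power of $2$, and then the first such power is $2^{f(e)}$.*

Fix such a $g$ for a function $f$ that is $0$ on a nonrecursive, recursively enumerable set and undefined elsewhere. We say that $N$ *halts* iff $g^k(N)=1$ for some $k$. It is undecidable whether a given $N\ge3$ halts.

Let $q\ge3$ be a period of $g(n)/n$. Every integer greater than $1$ is uniquely of the form $qY+r$ with $Y\ge0$ and $2\le r\le q+1$, and

$$g(qY+r)=b_rY+c_r,$$

where $c_r=g(r)$ and $b_r=g(q+r)-g(r)$ are positive integers.

First, we build tests that recognize strings which do not describe a halting orbit. They involve a distinguished variable $t$.

**Lemma 4.2.** *There is an even number $\mu$, depending only on $\Sigma$ and $g$, such that from $N\ge3$ we can compute patterns $\gamma_1,\dots,\gamma_\mu$ as follows. Each has at most four variables and at most three occurrences of $1$.*

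*(1) If $N$ does not halt, every string in $\Sigma^+$ equals $\theta(\gamma_i)$ for some $i$ and some substitution $\theta$ with $\theta(t)\in\{0,0^2,\dots,0^{N-1}\}$.*

*(2) If $N$ halts, there is a string $w=10^{n_0}10^{n_1}1\cdots10^{n_k}1$, with $n_0,\dots,n_k$ positive and distinct, such that $\theta(\gamma_i)\ne0^ew0^{e'}$ whenever $1\le i\le\mu$, $0\le e,e'\le8$, and $0^N$ is not a factor of $\theta(t)$.*

*Proof:* We list *schemes*, whose variables may also take the empty value. Here $y,y',t$ are variables, and each $\circ$ is a separate variable. The parameters range over $0\le i\le8$ and $2\le r\le q+1$.

- (a) $\circ\,c\,\circ$ for $c\in\Sigma-\{0,1\}$.
- (b) $0^i$, $\ \circ\,0^9$, $\ 10^i$, $\ 010^i$, $\ \circ\,110^i$, $\ \circ\,0010^i$.
- (c) $0^9\,\circ$, $\ 0^i10^{N+1}\,\circ$, $\ 0^i1\,t\,1\,\circ$.
- (d) $\circ\,1y^q0^r1y^{b_r}0^{c_r+1}\,\circ$.
- (e) $\circ\,1y^q0^r1y^{b_r}0^j1\,\circ$ for $0\le j<c_r$.
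- (f) $\circ\,1y^q(y')^q0^{q+r}1y^{b_r}0^j1\,\circ$ for $0\le j<b_r$.

The patterns $\gamma_1,\dots,\gamma_\mu$ are the nonempty strings obtained from a scheme by deleting a subset of its variables, with one pattern repeated if necessary to make $\mu$ even. Their number does not depend on $N$.

(1) Suppose that $u\in\Sigma^+$ matches no scheme with $t$ replaced by fewer than $N$ zeros. By (a) and (b), $u$ is binary and ends with $1010^{e'}$ for some $e'\le8$. So we can write

$$u=0^e10^{m_0}10^{m_1}1\cdots10^{m_k}10^{e'},\qquad m_h\ge0,\quad m_k=1.$$

By (c), $e\le8$ and $m_0=N$.

Assume that $h<k$ and $m_h=g^h(N)$. Since $N$ does not halt, $m_h\ge2$, so $m_h=qY+r$ as above. There are three ways in which $m_{h+1}$ could differ from $g(m_h)$.

- If $m_{h+1}>b_rY+c_r$, then (d) matches with $y=0^Y$.
- If $b_rY\le m_{h+1}<b_rY+c_r$, then (e) matches with $y=0^Y$.
- If $m_{h+1}=b_rY_1+j$ with $Y_1<Y$ and $0\le j<b_r$, then (f) matches with $y=0^{Y_1}$ and $y'=0^{Y-Y_1-1}$.

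Hence $m_{h+1}=g^{h+1}(N)$. By induction $g^k(N)=m_k=1$, a contradiction.

(2) Let $n_h=g^h(N)$, and let $k$ be least with $n_k=1$. Then $n_0,\dots,n_k$ are distinct. Put $u=0^ew0^{e'}$. It matches none of (a) and (b), and neither of the first two schemes in (c). A match with the third scheme in (c) forces the value of $t$ to begin with $0^N$, which is excluded.

No factor of the form $10^j1$ with $j\ge0$ occurs twice in $u$. Hence $u$ contains no cube of a string containing $1$. Since $q\ge3$, in any match with (d), (e) or (f) the variables $y,y'$ consist of zeros. The first two displayed ones of the scheme then enclose a run of length $n_h\ge2$. So $h<k$, and the next run has length exactly $g(n_h)$. But (d) requires it to be longer, and (e) and (f) require it to be shorter. ∎

Next, we assemble the tests into one pattern. Rename variables so that the $\gamma_i$ have none in common, and let $t_i$ be the copy of $t$ belonging to $\gamma_i$, whether or not it occurs there. Take new variables $v,x,z,s_1,\dots,s_\mu$. Put $\ell=\mu/2$ and $M=3\ell+1$. In the following *parts*, each $*$ is a further variable of its own:

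$$
\begin{aligned}
S&=*\;z\,s_1\cdots s_\mu\;*\;v^{\ell}\,z\,v^{M},\\
P_i&=*\;s_i^8\,v^8\,\gamma_i\,v^8\,s_i^8\;*\;z^8\,0^8\,x\,0^8\,z^8\,v^{34},\\
Q_i&=*\;t_i\;*\;v^{N},\\
E&=*\;z.
\end{aligned}
$$

**Definition 4.1.** *Let*

$$B=S\,1^9\,P_1\,1^9\,Q_1\,1^9\cdots P_\mu\,1^9\,Q_\mu\,1^9\,E,$$

*and let $A$ be the result of replacing $v$ by the constant $0$ in $B$. A stretching of $A$ is a pattern obtained by replacing any subset of the occurrences of $0$ in $A$ by $00$.*

The pattern $A$ is computable from $N$ and has at most $K=10\mu+5$ variables.

The idea is that extra zeros allow a second way of matching $A$, in which $x$ and $z$ take the value $0$. The old value of $z$ is then handed to one selector $s_i$, and this forces $\gamma_i$ to match the old value of $x$.

**Lemma 4.3.** *Suppose that $N$ does not halt. If $\sigma$ is a substitution with $\sigma(v)=0^d$ and $d\ge2$, then $\sigma(B)0^J\in L(A)$ for every $J\ge1$.*

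*Proof:* Put $Z=\sigma(z)$. By Lemma 4.2(1), choose $i$ and values $\theta$ for $t_i$ and the variables of $\gamma_i$ such that $\theta(\gamma_i)=\sigma(x)$ and $\theta(t_i)=0^b$ with $1\le b<N$. For $h\ne i$, let $\theta$ agree with $\sigma$ on $t_h$ and on the variables of $\gamma_h$. Put

$$\theta(v)=\theta(x)=\theta(z)=0,\qquad\theta(s_i)=Z,\qquad\theta(s_h)=0\quad(h\ne i).$$

Then $\theta(A)=\theta(B)$. It remains to choose the values of the variables $*$, which can be done separately in each part.

For $E$, give $*$ the value $\sigma(E)0^{J-1}$, so that $\theta(E)=\sigma(E)0^J$. Every other part has the form $*\,\alpha*\beta$. It suffices to write its image under $\sigma$ as $u\,\theta(\alpha)\,u'\,\theta(\beta)$ with $u,u'$ nonempty.

(i) For $S$, we have $\theta(\alpha)=0^iZ0^{\mu-i}$ and $\theta(\beta)=0^{\ell+1+M}$. The string $\sigma(S)$ has the proper suffix $0^{d\ell}Z0^{dM}$. The factorization exists because $i\le d\ell$ and

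$$(\mu-i)+1+(\ell+1+M)\le2M\le dM.$$

(ii) For $P_h$, we have $\theta(\beta)=0^{67}$, while the final $v^{34}$ supplies at least $68$ zeros. If $h\ne i$, then $\theta(\alpha)=0^{16}\sigma(\gamma_h)0^{16}$ is a factor of $\sigma(v^8\gamma_hv^8)$. If $h=i$, then $\theta(\alpha)=Z^80^8\sigma(x)0^8Z^8=\sigma(z^80^8x0^8z^8)$.

(iii) For $Q_h$, we have $\theta(\beta)=0^N$. If $h\ne i$, then $\theta(t_h)=\sigma(t_h)$ is matched in its original place. If $h=i$, both $0^b$ and $0^N$ are matched in the final $0^{dN}$, which is possible because $b+1+N\le dN$. ∎

**Lemma 4.4.** *Suppose that $N$ halts. There is a substitution $\rho$ such that, for every stretching $A'$ of $A$,*

*(1) $\rho(A')$ begins with $01$ and ends with $1$, and*

*(2) $\rho(A')0^J\notin L(A)$ for every $J\ge1$.*

*Proof:* Take $w$ from Lemma 4.2(2) and put $\rho(x)=w$. Let $\rho$ give the value $1$ to $z$, to the second $*$ of $S$, and to the second $*$ of each $Q_i$. Let it give the value $0$ to all other variables. In $\rho(A')0^J$, the strings between the separators $1^9$ are as follows, where $0^+$ stands for a nonempty string of zeros:

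$$
\begin{array}{lll}
S:&0\,1\,0^{\mu}\,1\,0^{\ell'}\,1\,0^{M'},&\ell\le\ell'\le\mu,\quad M\le M'\le2M,\\
P_i:&0^+\,u_i\,0^+\,1^8\,0^{8+e}\,w\,0^{8+e'}\,1^8\,0^+,&0\le e,e'\le8,\\
Q_i:&0\,0\,1\,0^{N'},&N\le N'\le2N,\\
E:&0\,1\,0^J.&
\end{array}
$$

Here $u_i$ comes from $\gamma_i$ and contains at most three ones, and $e,e',N'$ may depend on $i$. Assertion (1) is immediate.

Suppose that $\theta(A)=\rho(A')0^J$, and put $\theta(v)=0$. Each displayed string begins and ends with $0$ and has no factor $1^9$. So the only occurrences of $1^9$ are the separators, and $\theta$ must map each part onto the corresponding displayed string.

(i) By part $E$, the string $\theta(z)$ ends with $0$.

(ii) No $\theta(t_i)$ has the factor $0^N$. In fact, since $N\ge3$, such a factor would lie in the last run of $\theta(Q_i)$. It would be followed by at least $N+1$ letters, contrary to $N'\le2N$.

(iii) Some $\theta(s_i)$ contains $1$. Otherwise, by (i), $\theta(zs_1\cdots s_\mu)$ ends with $\mu+1$ zeros. These can only lie in the last run of $\theta(S)$, and at least $\ell+2+M$ letters follow them. Then $M'\ge3\ell+3+M>2M$, a contradiction.

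(iv) For this $i$, the string $u=\theta(s_i)$ equals $1$. Being a factor of $\theta(S)$, it is binary and does not contain $11$. So if $u\ne1$, it contains both letters. Then $uu$ has a factor $10^j1$ with $j\ge1$, which occurs at least seven times in $u^8$. But such a factor occurs at most six times in $\theta(P_i)$. At most three occurrences start in $u_i$, at most one lies inside $w$, and at most two enclose the runs next to $w$. This is impossible, since $u^8$ is a factor of $\theta(P_i)$.

By (iv), $1^80^8\theta(\gamma_i)0^81^8$ is a factor of $\theta(P_i)$. As $1^8$ occurs there exactly twice, $\theta(\gamma_i)=0^ew0^{e'}$. Together with (ii), this contradicts Lemma 4.2(2). ∎

## 5. Tell-tales that cannot be computed

For $N\ge3$ and an odd number $m\ge5$, put

$$\pi_{N,m}=A\,0^m\,A\,0^m,\qquad a=|A|,\qquad n=|\pi_{N,m}|=2a+2m.$$

The two copies of $A$ have the same variables, including those written $*$. Thus $L(\pi_{N,m})=\{uu\mid u\in L(A)0^m\}$.

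**Lemma 5.1.** *If $N$ halts, then $\mathrm{td}(\pi_{N,m})\le4^an^2$.*

*Proof:* We apply Lemma 3.2 to $\pi=\pi_{N,m}$. We have $|T(\pi)|\le a+1$. A subsequence of $w_0$ is determined by the positions kept in the two copies of $A$ and the numbers of zeros kept in the two blocks $0^m$. So $|F(\pi)|\le4^a(m+1)^2$.

There are at most $4^a$ splits $\pi_I$ for which $I$ avoids both blocks $0^m$. For each of them, put into $G$ the string used in Theorem 3.3.

For every other split, the positions in $I$ carry the constant $0$. Apply the substitution $\rho$ of Lemma 4.4, with $00$ for the new variable, and put the result into $G$. It has the form

$$W=\rho(A')\,0^{m+J'}\,\rho(A'')\,0^{m+J''},$$

where $A',A''$ are stretchings of $A$, $0\le J',J''\le m$ and $J'+J''\ge1$. There are at most $4^a(m+1)^2$ such strings.

We show that $W\notin L(\pi)$. Suppose that $W=uu$ with $u\in L(A)0^m$. The strings $\rho(A')$ and $\rho(A'')$ contain equally many ones. So the middle of $W$ lies after the last $1$ of $\rho(A')$ and before the first $1$ of $\rho(A'')$. Both $u$ and $\rho(A'')$ begin with $01$, so the middle is exactly the start of $\rho(A'')$. Cancelling $0^m$, we find that $\rho(A')0^{J'}$ and $\rho(A'')0^{J''}$ both belong to $L(A)$. This contradicts Lemma 4.4(2).

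Therefore $\mathrm{td}(\pi)\le(a+1)+4^a+2\cdot4^a(m+1)^2\le4^an^2$. ∎

**Lemma 5.2.** *If $N$ does not halt, every pair for $\pi_{N,m}$ contains at least $2^n/(4^{a+3}n)$ negative examples.*

*Proof:* Write $\pi=\pi_{N,m}$ and $m=2k+3$. Consider the patterns

$$\tau_{p,p'}=B\,p\,B\,p',$$

where $p,p'\in\{0,v\}^m$ each contain exactly $k+2$ occurrences of $v$, $p$ begins with $vv0$, and $p'$ begins with $0vv$. The number of choices of $(p,p')$ is

$$\binom{2k}{k}^2\ge\frac{16^k}{4k}\ge\frac{2^n}{4^{a+3}n}.$$

Replacing $v$ by $0$ turns $\tau_{p,p'}$ into $\pi$, so $L(\pi)\subseteq L(\tau_{p,p'})$. The inclusion is proper, since substituting $1$ for all variables gives a string with unequal halves. Hence every pair for $\pi$ has a negative example in $L(\tau_{p,p'})$. It suffices to show that a string $W\notin L(\pi)$ belongs to $L(\tau_{p,p'})$ for at most one choice of $(p,p')$.

Let $W=\sigma(\tau_{p,p'})$ with $W\notin L(\pi)$.

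(i) The string $\sigma(v)$ contains a letter other than $0$. In fact, if $\sigma(v)=0$, then $W=\sigma(\pi)$. If $\sigma(v)=0^d$ with $d\ge2$, then $W=(\sigma(B)0^J0^m)^2$ with $J=(k+2)(d-1)$, and $W\in L(\pi)$ by Lemma 4.3.

(ii) We recover $(p,p')$ from $W$ alone. By (i), write $\sigma(v)=0^iV'$, where $V'$ begins with a nonzero letter, and put $V=V'0^i$. Let $p(V)$ denote $p$ with $V$ in place of $v$. Since $\sigma(v)0^i=0^iV$, we have $\sigma(p)0^i=0^ip(V)$, and likewise for $p'$.

The strings $\sigma(p)$ and $\sigma(p')$ have equal lengths, so the two halves of $W$ are $\sigma(Bp)$ and $\sigma(Bp')$. Appending infinitely many zeros to each half gives

$$u\,p(V)\,0^\omega\qquad\text{and}\qquad u\,p'(V)\,0^\omega,\qquad\text{where }u=\sigma(B)0^i.$$

The string $p(V)$ begins with a nonzero letter, and $p'(V)$ begins with $0$. So $u$ is the longest common prefix of these two sequences, and $W$ determines $p(V)0^\omega$ and $p'(V)0^\omega$.

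Let $h$ be the number of nonzero letters in $V$. The sequence $p(V)0^\omega$ has $(k+2)h$ nonzero letters, which determines $h$. It begins with $VV$, so $V$ is the prefix preceding its $(h+1)$-st nonzero letter. Finally, $0$ and $V$ begin with different letters. Each of the two sequences therefore factors uniquely into copies of $0$ and $V$, and the first $m$ factors give $p$ and $p'$. ∎

We can now prove the main theorem. The constant $K$ is the one given after Definition 4.1.

**Theorem 5.3.** *For every finite alphabet with at least two letters, there is a constant $K$ such that no algorithm does both of the following for all sufficiently long patterns $\pi$ with at most $K$ variables, where $n=|\pi|$:*

*(1) it accepts $\pi$ if $\mathrm{td}(\pi)\le n^3$, and*

*(2) it rejects $\pi$ if $\mathrm{td}(\pi)\ge2^n/n^2$.*

*In particular, $\mathrm{td}$ is not a recursive function.*

*Proof:* Suppose that an algorithm does so for all lengths $n\ge n_*$. Given $N\ge3$, compute $A$ and choose an odd $m\ge\max\{n_*,4^{a+3}\}$. The pattern $\pi_{N,m}$ has at most $K$ variables, and $n\ge m$. If $N$ halts, then $\mathrm{td}(\pi_{N,m})\le n^3$ by Lemma 5.1. Otherwise $\mathrm{td}(\pi_{N,m})\ge2^n/n^2$ by Lemma 5.2. Running the algorithm on $\pi_{N,m}$ thus decides whether $N$ halts, a contradiction. ∎

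To state the consequences for inference, we recall two notions from [12]. A *complete presentation* of a language lists all strings with their correct labels, in any order and possibly with repetitions. A *definite inference machine* for the pattern languages, given any complete presentation of one of them, stops after finitely many data and outputs a correct pattern.

**Corollary 5.4.** *Let $\Sigma$ and $K$ be as in Theorem 5.3. In each of the following cases there are arbitrarily long patterns $\pi$, with at most $K$ variables and of length $n$, such that*

$$\mathrm{td}(\pi)\le n^3\qquad\text{and}\qquad c(\pi)\ge2^n/n^2.$$

*(1) $c(\pi)$ is the size of the output of any fixed procedure that computes a pair for every pattern.*

*(2) $c(\pi)$ is the least size of a pair for $\pi$ whose strings have length at most $f(n)$, where $f$ is any fixed recursive function with $f(n)\ge n$.*

*(3) $c(\pi)$ is the number of data read by any fixed definite inference machine, on a complete presentation of $L(\pi)$ generated from $\pi$ by any fixed algorithm.*

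*Proof:* In each case $c$ is recursive and $c\ge\mathrm{td}$. This is clear for (1). For (2), a pair of the required kind exists by Theorem 3.1, and a smallest one can be found by a finite search using Lemma 2.1. For (3), we compute $c$ by simulation. As in [12], the data read form a pair for $\pi$: they extend to a complete presentation of any consistent language, and on it the machine gives the same answer.

If the assertion failed, the algorithm that accepts exactly when $c(\pi)<2^n/n^2$ would contradict Theorem 5.3. ∎

By (1), every procedure for computing pairs exceeds the optimum by a factor of at least $2^n/n^5$ on infinitely many patterns. By Theorem 3.3, a factor of $2^{n+1}+n$ is attainable. Over two letters, Mukouchi's pair has $2^{n+1}-2$ strings. So in that case, labelling all short strings already has the best possible worst-case approximation ratio, up to a polynomial factor.

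## 6. Discussion

The uniform computability of definite finite tell-tales cannot be strengthened to the computability of nearly smallest ones, even for pattern languages. Two nearby optimization problems are solvable by Lemma 2.1. We can compute a pair from which no example can be removed, and we can compute a pair of least total length. By Corollary 5.4(1), both procedures sometimes return exponentially many examples where polynomially many suffice.

The obstacle lies in choosing the data. Consider the machine that applies Lemma 2.1 after each datum and stops as soon as its data form a pair. It is a fastest learner in the sense of Gierasimczuk&de Jongh[9], adapted to complete data. For every $\pi$, it stops after exactly $\mathrm{td}(\pi)$ data on a suitable presentation. Corollary 5.4(3) shows that no algorithm can always supply a presentation that is nearly as good, even though it is given the target.

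Our constant $K$ depends on Conway's map and on the alphabet, and we have not tried to make it small. We do not know the least number of variables for which $\mathrm{td}$ is uncomputable. The exact polynomial factor in the best approximation ratio also remains open.
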